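\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Depth Bounds for Bi-Lipschitz Multiset Networks\\ via Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer the question of whether Janossy pooling, Deep Sets and softmax transformers can embed multisets of $n$ vectors in a bi-Lipschitz way. Known impossibility results cover smooth encoders, and a single pooling step whose summand is piecewise linear or reads only one element. We prove that $k$-ary Janossy pooling with $k<n$ is never bi-Lipschitz, whichever function is pooled. For Deep Sets and softmax transformers with arbitrary Lipschitz activations and unrestricted width, we show that exactly $n-1$ equivariant layers are necessary and sufficient. The same number is needed to compute the maximum of $n$ numbers. Finally, for stacked $k$-ary pooling with ReLU activations, we show that the optimal number of pooling rounds lies between $(n+k-1)/(2k-1)$ and $\lceil n/k\rceil$.
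\end{abstract}

\section{Introduction}

Neural networks for point clouds and graphs are built from maps that turn a multiset into a vector. Common choices are Deep Sets \citep{zaheer}, which sum a function of one element, $k$-ary Janossy pooling \citep{murphy}, which sums a function of $k$ elements, and transformers without positional encodings \citep{lee}. Such an encoder should be injective, but injectivity alone allows distinct multisets to receive almost identical codes. This has led to the stronger requirement that the encoder be \emph{bi-Lipschitz} with respect to the Wasserstein distance \citep{davidson}.

Encoders that sort their input can meet this requirement \citep{balan,amirdym}. For the architectures above, three obstructions are known. A differentiable encoder is never bi-Lipschitz \citep{cahill}. Neither is a sum $\sum_i\phi(x_i)$ in which $\phi$ has a point of differentiability \citep{amir}. The third is due to \citet{reshef}, who raised the question of whether $k$-ary pooling can replace sorting. They proved that for $k<n$ it is not even injective if the summand is continuous and piecewise linear (CPWL).

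These results leave two cases open. For $k\ge2$, the summand could be neither smooth nor CPWL. Moreover, one could stack several layers and feed the pooled values back to the elements. A transformer with softmax attention and ReLU blocks is neither smooth nor CPWL, and it is deep.

A natural test case is the maximum of $n$ numbers, which can be read off from any bi-Lipschitz code by a Lipschitz map. Without weight sharing, two hidden ReLU layers compute it for every $n$ \citep{brunck}. We show that in the architectures above its depth grows linearly with $n$.

\paragraph{Our contributions}
We adapt an idea of \citet{grillo}, who study ReLU networks that break only on the hyperplanes $x_i=x_j$ of the braid arrangement. They evaluate each neuron on indicator vectors, bound the degree of the resulting set function layer by layer, and conclude because an alternating sum annihilates low-degree functions but not the maximum. We make no assumption on breakpoints. Instead, we find inputs at which weight sharing forces the \emph{derivatives} along a chain of indicator vectors to have low degree.

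In Section~\ref{sec:one} we prove that $k$-ary Janossy pooling is never bi-Lipschitz for $k<n$, with no hypothesis on the summand. This completes the negative answer begun by \citet{reshef}.

In Section~\ref{sec:transformers} we consider networks that alternate between arbitrary differentiable equivariant maps and arbitrary locally Lipschitz maps of single elements. We prove that $n-1$ alternations are necessary for a bi-Lipschitz encoder, and that uniform attention with ReLU blocks attains this bound. The argument extends to graphs of maximum degree $\Delta$, where simulating one max aggregation takes exactly $\Delta$ layers of sum aggregation.

In Section~\ref{sec:stacked} we stack $k$-ary pooling steps. Here the degree stays at most $k$, while each step shortens the range on which this bound holds by at most $2k-1$. The resulting lower bound is tight up to a factor of two.

\paragraph{Further Related Work}
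The embedding dimension needed for universality has been studied by \citet{wagstaff} and \citet{syed}. Our lower bounds hold in every finite dimension. \citet{rosenbluth} show that sum aggregation approximates max aggregation on bounded features, whereas we ask for exact computation.

Several of our tools have a history. Ramsey's theorem was used to make decision trees order-invariant by \citet{moran}. Our use of it replaces a statement of \citet{reshef} that places all ordered $k$-tuples of a point in one linear region. Differentiating along a chain of ever smaller perturbations is the lexicographic differentiation of \citet{nesterov}. \citet{safran} also removes layers by giving up inputs, in networks of bounded width. Our first construction is a parallel form of the chord method of \citet{eisner}.

\section{Preliminaries}

Appendix~\ref{app:notation} lists the notation, and Appendix~\ref{app:proofs} contains the proofs. Throughout, $n\ge2$, all vector spaces have finite dimension, and $\|\cdot\|$ is the maximum norm. A continuous map is CPWL if it is affine on each of finitely many polyhedra covering its domain. These are the maps computed by ReLU networks \citep{arora}.

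\paragraph{Multisets and the maximum}
For $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$ with entries in $[0,1]^d$, let
\[
W(X,Y)=\min_{\pi\in S_n}\max_{i\in[n]}\|x_i-y_{\pi(i)}\|.
\]
For fixed $n$ and $d$, this is equivalent to every Wasserstein distance. A permutation-invariant map $F$ is \emph{injective} if $F(X)=F(Y)$ implies $W(X,Y)=0$. It is \emph{bi-Lipschitz} if there are $c,C>0$ with $c\,W(X,Y)\le\|F(X)-F(Y)\|\le C\,W(X,Y)$ for all $X,Y$.

\begin{definition}
A map $F$ on $[0,1]^n$ \emph{controls the maximum} if there is a constant $C$ such that
\begin{equation}\label{eq:control}
\bigl|\max_i x_i-\max_i y_i\bigr|\le C\,\|F(x)-F(y)\|\qquad\text{for all }x,y\in[0,1]^n.
\end{equation}
\end{definition}

For $d=1$, every bi-Lipschitz map controls the maximum. So does every $F$ for which $\rho\circ F=\max$ with a Lipschitz map $\rho$. Restricting the elements to an edge of $[0,1]^d$ reduces all our lower bounds to $d=1$. For the upper bounds, the next lemma does the same. Its first part is due to \citet{sverdlov}, and its second part is the usual slicing argument.

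\begin{lemma}\label{lem:slicing}
(1) Every injective invariant CPWL map is bi-Lipschitz. (2) There are finitely many linear maps $[0,1]^d\to[0,1]$ such that every multiset of $n$ points is determined by its images under them.
\end{lemma}

\paragraph{Chains and finite differences}
Let $\one_{[r]}$ be the vector whose first $r$ entries are one and whose other entries are zero. On symmetric set functions, the degree filtration of \citet{grillo} becomes a condition on sequences.

\begin{definition}
A sequence of vectors $G(1),G(2),\dots$ has \emph{degree at most $k$ on $[m]$} if it agrees on $[m]$ with a polynomial $P$ of degree at most $k$ that satisfies $P(0)=0$.
\end{definition}

The condition $P(0)=0$ is essential. At a point with $x_1>\dots>x_n$, the maximum has derivative $1$ in each of the directions $\one_{[1]},\dots,\one_{[n]}$. The coefficients
\[
\alpha_r=(-1)^{r+1}\binom{k+1}{r},\qquad r\in[k+1],
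\]
separate this constant sequence from those of low degree, which are the ones that pooling produces.

\begin{lemma}\label{lem:degree}
(1) We have $\sum_r\alpha_r=1$, and $\sum_r\alpha_rG(r)=0$ whenever $G$ has degree at most $k$ on $[k+1]$.
(2) For any vectors $a_0=0,a_1,\dots,a_q$, the sequence $r\mapsto\sum_{S\subseteq[m],\,|S|=q}a_{|S\cap[r]|}$ has degree at most $q$ on $[m]$.
\end{lemma}

\section{Networks on multisets and their tangents}

We use three models. Widths and weights are unrestricted in all of them.

\paragraph{Pooling networks}
Let $1\le k\le n$. A \emph{$k$-ary pooling network with $L$ rounds} computes $g=(g_1,\dots,g_L)$, where
\begin{equation}\label{eq:pool}
g_s(X)=\sum_{T\subseteq[n],\,|T|=k}\phi_s\bigl(x_T,\,g_{<s}(X)\bigr).
\end{equation}
Here $g_{<s}=(g_1,\dots,g_{s-1})$, the tuple $x_T$ lists the elements indexed by $T$ in order of increasing index, and the \emph{summand} $\phi_s$ is symmetric in these $k$ elements. Sums over ordered tuples, or over fewer than $k$ elements, take this form after symmetrizing and rescaling. The case $L=1$ is Janossy pooling. Elements may also carry hidden states that are updated from the pooled values, since such a state is a function of $x_i$ and $g_{<s}$.

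\paragraph{Mixing networks}
A \emph{mixing network with $\ell$ layers} is a composition
\[
F=\rho\circ\psi_\ell\circ A_\ell\circ\dots\circ\psi_1\circ A_1\circ\psi_0 .
\]
Each $\psi_s$ applies one locally Lipschitz map to each of the $n$ elements. Each $A_s$ is a differentiable permutation-equivariant map, and $\rho$ is a differentiable permutation-invariant map. This covers deep equivariant Deep Sets. It also covers transformers with multi-head softmax attention, residual connections, regularized layer normalization, feedforward blocks of any depth, and sum, mean or attention readout. A single $A_s$ may even be an entire smooth network of higher order.

\paragraph{Tree networks}
In a rooted tree of \emph{type} $(b_1,\dots,b_R)$, every node at depth $j-1$ has $b_j\ge1$ children, and the leaves are at depth $R$. For $R=0$ the root is a leaf. In a \emph{tree network}, a leaf with input $x\in\R$ starts in the state $\psi(x)$. Every other node starts in a constant state that depends only on its depth. In each layer, all nodes $v$ simultaneously update
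\[
h_v\leftarrow\eta\Bigl(h_v,\ h_{\operatorname{parent}(v)},\ \sum_{c\text{ child of }v}\mu(h_v,h_c)\Bigr),
\]
where missing arguments are omitted. All maps are locally Lipschitz, and $\eta,\mu$ may depend on the layer and on the depth of $v$. The output is the final state of the root. For $d=1$, a $1$-ary pooling network with locally Lipschitz summands is a tree network of type $(n)$, with one layer per round.

\paragraph{Tangents}
For a map $f$ and a point $z$, put $f^{z,\varepsilon}(u)=(f(z+\varepsilon u)-f(z))/\varepsilon$. A \emph{tangent} of $f$ at $z$ is a locally uniform limit of these maps along a sequence $\varepsilon\to0^+$. If all inputs of a network are equal, then all copies of a shared map are evaluated at the same point. Passing to tangents therefore preserves weight sharing.

\begin{lemma}\label{lem:tangent}
Let $d=1$ and $a\in(0,1)$. Consider a network of one of the three kinds that controls the maximum and whose maps are compositions of locally Lipschitz and differentiable maps. One can replace each map by a Lipschitz tangent, taken at the point where it is evaluated on the input $(a,\dots,a)$, so that the new network satisfies \eqref{eq:control} for all real inputs. Differentiable maps are replaced by their derivatives, and CPWL maps by CPWL maps. Every intermediate value of the new network, as a function of the input, is a tangent of the corresponding old one.
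\end{lemma}

\section{A single pooling round never suffices}\label{sec:one}

In this section we study $F(x)=\sum_{|T|=k}\phi(x_T)$ for an arbitrary symmetric function $\phi$ on $[0,1]^k$. No regularity has to be assumed, because the upper Lipschitz bound on $F$ provides it.

\begin{lemma}\label{lem:regular}
If $F$ is Lipschitz on $[0,1]^n$, then $\phi$ is Lipschitz on $[0,1]^k$.
\end{lemma}

A Lipschitz summand is differentiable almost everywhere, but its derivative may oscillate at every scale. However, the derivative is bounded. By Ramsey's theorem, we can find $z_1>\dots>z_n$ such that $\phi$ has almost the same derivative at all tuples $z_T$. The derivatives of $F$ at $z$ along $\one_{[1]},\dots,\one_{[n]}$ are then close to a sequence of degree at most $k$. In the direction $\sum_r\alpha_r\one_{[r]}$, the code barely moves, while the maximum moves at unit speed.

\begin{proposition}\label{prop:one}
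If $k<n$ and $\phi$ is Lipschitz, then $F$ does not control the maximum.
\end{proposition}

In particular, the maximum has no representation $\rho(\sum_T\phi(x_T))$ with Lipschitz $\rho$ and $\phi$ unless $k=n$. Together with Lemma~\ref{lem:regular}, this gives our first main result.

\begin{theorem}\label{thm:one}
Let $d\ge1$ and $k<n$. There is no function whose $k$-ary Janossy pooling is bi-Lipschitz on multisets of $n$ points in $[0,1]^d$.
\end{theorem}

\section{Tight bound for transformers and Deep Sets}\label{sec:transformers}

For $k=1$, the degree bound says that near a typical constant input, the first round sees only the sum of the inputs. We can hold this sum fixed by giving up one input. This removes a layer, and the argument can be repeated. We carry it out for trees, which also yields a result on graph networks.

\begin{proposition}\label{prop:tree}
A tree network of type $(b_1,\dots,b_R)$ that controls the maximum of its inputs has at least $b_1+\dots+b_R$ layers. In particular, a $1$-ary pooling network with locally Lipschitz summands needs $n$ rounds to control the maximum of $n$ numbers.
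\end{proposition}

For the matching upper bound, let $S_r$ be the sum of the $r$ largest inputs. Every threshold $\theta$ gives the estimate
\begin{equation}\label{eq:probe}
S_r\le r\theta+\sum_{i=1}^n\max\{0,x_i-\theta\},
\end{equation}
with equality if $\theta$ lies between the $r$-th and the $(r+1)$-st largest input. Once $S_p$ and $S_q$ are known and $q-p\ge2$, the threshold $(S_q-S_p)/(q-p)$ reveals some $S_r$ with $p<r<q$.

\begin{proposition}\label{prop:sort}
There is a $1$-ary CPWL pooling network with $n$ rounds and at most $\binom{n+1}{2}$ pooled numbers per round such that the sorted input $x\in[0,1]^n$ is a CPWL function of its output.
\end{proposition}

Attention does not help to beat this bound. At a constant input, the derivative of any equivariant map has the form $(h_i)_i\mapsto(Bh_i+B'\sum_jh_j)_i$. Hence the tangent of a mixing network is computed by $1$-ary pooling.

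\begin{theorem}\label{thm:mixing}
For every $d\ge1$, a bi-Lipschitz mixing network with $\ell$ layers on multisets of $n$ points in $[0,1]^d$ exists if and only if $\ell\ge n-1$. For $d=1$, the same threshold holds for computing the maximum with a Lipschitz map applied to the output. Both upper bounds are attained with uniform attention, ReLU feedforward blocks and sum readout.
\end{theorem}

A \emph{message passing network with sum aggregation} on a graph starts from $h_v=x_v$ and updates $h_v\leftarrow\eta(h_v,\sum_{u\sim v}\mu(h_v,h_u))$, with locally Lipschitz maps that depend on the layer. With max aggregation, $R$ layers find the largest input within distance $R$ of each node. Sums lose a factor of about the degree.

\begin{corollary}\label{cor:graphs}
Let $\Delta\ge2$ and $R\ge1$. Let $L$ be the least number of layers with which a message passing network with sum aggregation computes, at every node, the largest input within distance $R$, on all graphs of maximum degree at most $\Delta$ with inputs in $[0,1]$. Then
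\[
R(\Delta-1)+1\le L\le R\Delta .
\]
\end{corollary}

\section{Stacked pooling of higher arity}\label{sec:stacked}

For $k\ge2$, a round stays nonlinear near constant inputs, so we cannot remove it as before. We follow its degree instead. Let $d=1$ and consider the inputs
\[
x(t)=\sum_{r=1}^nt_r\one_{[r]},\qquad
t\in\Omega_\delta=\{t\mid 0<t_n<\delta\text{ and }0<t_r<\delta t_{r+1}\text{ for }r<n\}.
\]
They fill a thin open part of one chamber of the braid arrangement. If $f(x(t))=\gamma+\sum_rt_rG(r)$ on $\Omega_\delta$ for some $\delta>0$, we call $G$ the \emph{profile} of $f$.

The linear piece that a summand uses is decided by the signs of finitely many affine functions. As in the work of \citet{grillo}, there are two cases. If such a function has a nonzero coefficient on one of the large sets of the chain, then its sign is already decided there. Otherwise, it vanishes so often that its low-degree part, which comes from the earlier rounds, vanishes identically. In both cases, the piece used by $T$ does not depend on \emph{which} of the largest inputs belong to $T$.

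\begin{lemma}\label{lem:profile}
In a $k$-ary CPWL pooling network, every $g_s$ has a profile. The profile of $g_1$ has degree at most $k$ on $[n]$. If the profile of $g_{<s}$ has degree at most $k$ on $[M]$, where $2k\le M\le n$, then the profile of $g_s$ has degree at most $k$ on $[M-2k+1]$.
\end{lemma}

Iterating the lemma and taking the alternating sum gives an exact collision.

\begin{proposition}\label{prop:lower}
Let $g$ be computed by a $k$-ary CPWL pooling network with $L$ rounds. If $n>k+(L-1)(2k-1)$, then there are $x,y\in[0,1]^n$ with $g(x)=g(y)$ and $\max_ix_i\ne\max_iy_i$.
\end{proposition}

Conversely, one round can average the order statistics of all $k$-subsets of the inputs in a given interval. These averages cut the interval into parts, each of which misses at least $k$ of those inputs.

\begin{proposition}\label{prop:upper}
There is a $k$-ary CPWL pooling network with $\lceil n/k\rceil$ rounds that is injective on multisets of $n$ points in $[0,1]$.
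\end{proposition}

By Lemma~\ref{lem:tangent}, the lower bound survives the addition of smooth operations.

\begin{theorem}\label{thm:stacked}
Let $d\ge1$ and $1\le k\le n$. Let $L$ be the least number of rounds of a bi-Lipschitz $k$-ary pooling network whose summands are compositions of CPWL and differentiable maps. Then
\[
\frac{n+k-1}{2k-1}\le L\le\Bigl\lceil\frac nk\Bigr\rceil .
\]
\end{theorem}

\section{Conclusion and Limitations}

No choice of summand makes Janossy pooling of arity $k<n$ bi-Lipschitz. Deep Sets and softmax transformers can be bi-Lipschitz, but only with $n-1$ or more layers. Both statements are sharp.

For stacked pooling with $k\ge2$, a factor of less than two remains between our bounds, and the lower bound does not cover all Lipschitz summands. We also make no claim about set networks in which every element receives its own nondifferentiable sum over the others, such as ReLU attention. Finally, our hard inputs contain elements that are very close to each other. This is unavoidable, since one round suffices on compact families of multisets without repeated elements \citep{reshef}.

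\appendix

\section{List of notation}\label{app:notation}

\begin{tabular}{ll}
$n$, $d$, $k$ & Size of the multiset, dimension of its elements, arity of pooling\\
$W$ & Distance between multisets\\
$x_T$ & Elements indexed by $T$, in order of increasing index\\
$g_s$, $g_{<s}$ & Values pooled in round $s$, and before round $s$\\
$\one_{[r]}$ & Indicator vector of $[r]=\{1,\dots,r\}$, with $\one_{[0]}=0$\\
$\alpha_r$ & $(-1)^{r+1}\binom{k+1}{r}$\\
$f^{z,\varepsilon}$ & Rescaling of $f$ at $z$\\
$S_r$ & Sum of the $r$ largest inputs\\
$\Omega_\delta$ & Gap vectors with $0<t_1\ll\dots\ll t_n\ll1$
\end{tabular}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:slicing}]
(1) The functions $W(X,Y)$ and $\|F(X)-F(Y)\|$ are nonnegative and CPWL on a compact cube, and they have the same zeros. Triangulate the cube so that both are affine on each simplex. Choose $c,C>0$ so that the two required inequalities hold at the finitely many vertices. By taking convex combinations, they hold everywhere.

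(2) For $j=1,\dots,(d-1)\binom{2n}{2}+1$, take the inner product with $(1,j,\dots,j^{d-1})$, scaled so that the entries sum to one. A nonzero vector is orthogonal to at most $d-1$ of these directions. Given $X$ and $Y$, one of the maps is therefore injective on the at most $2n$ points that occur in them. If the two image multisets under this map agree, then so do $X$ and $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
(1) The $(k+1)$-st finite difference of a polynomial $P$ of degree at most $k$ vanishes. This says that $\sum_{r=1}^{k+1}\alpha_rP(r)=P(0)$. Apply it to $P=1$ and to the polynomial that agrees with $G$.

(2) For $r\in[m]$, the sum equals $\sum_{j=1}^q\binom rj\binom{m-r}{q-j}a_j$. Each term is a polynomial in $r$ of degree at most $q$ that vanishes at $r=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Suppose that $f$ is $K$-Lipschitz near $z$. The maps $f^{z,\varepsilon}$ vanish at the origin and are $K$-Lipschitz on balls whose radii tend to infinity. By the Arzel\`a--Ascoli theorem, every sequence $\varepsilon\to0^+$ has a subsequence along which they converge locally uniformly to a $K$-Lipschitz map. If $f$ is differentiable at $z$, they converge locally uniformly to $Df(z)$. If $f$ is CPWL, then $f(z+u)-f(z)$ agrees near $u=0$ with a positively homogeneous CPWL map, and this map is the limit. Since the network consists of finitely many maps, one sequence works for all of them.

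Rescaling commutes with sums and concatenation, and $(f\circ h)^{z,\varepsilon}=f^{h(z),\varepsilon}\circ h^{z,\varepsilon}$. Locally uniform convergence to continuous limits is preserved by these operations. So every intermediate value of the new network is the limit of the rescaled old one.

Finally, let $F$ be the old output and $z=(a,\dots,a)$. For any real $u,u'$ and small $\varepsilon$, we may apply \eqref{eq:control} to $z+\varepsilon u$ and $z+\varepsilon u'$. Dividing by $\varepsilon$ gives
\[
\bigl|\max_iu_i-\max_iu'_i\bigr|\le C\,\|F^{z,\varepsilon}(u)-F^{z,\varepsilon}(u')\|,
\]
and we pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
For $0\le j\le k$, let $\phi^{(j)}(x_1,\dots,x_j)=\phi(x_1,\dots,x_j,0,\dots,0)$. Grouping the sets $T$ by $S=T\cap[j]$ gives
\[
F(x_1,\dots,x_j,0,\dots,0)=\sum_{S\subseteq[j]}\binom{n-j}{k-|S|}\phi^{(|S|)}(x_S).
\]
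The coefficient $\binom{n-j}{k-j}$ of $\phi^{(j)}$ is positive. By induction on $j$, every $\phi^{(j)}$ is Lipschitz, including $\phi^{(k)}=\phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Suppose that \eqref{eq:control} holds, and let $\delta>0$. By Rademacher's theorem, $\phi$ is differentiable almost everywhere in $(0,1)^k$. Its derivatives lie in a bounded set of matrices. Partition this set into finitely many classes of diameter at most $\delta$ in the operator norm.

Choose $N$ independent uniform points in $(0,1)$. Almost surely they are distinct, and $\phi$ is differentiable at every tuple of $k$ distinct ones. Fix such a choice. Color each $k$-subset by the class of $D\phi$ at its elements, listed in decreasing order. If $N$ is large enough, Ramsey's theorem gives points $z_1>\dots>z_n$ whose $k$-subsets all have the same color. Thus there is a matrix $A$ with $\|D\phi(z_T)-A\|\le\delta$ for all $T$.

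Let $v=\sum_{r=1}^{k+1}\alpha_r\one_{[r]}\in\R^n$, which is defined because $k<n$. The restriction of $\one_{[r]}$ to $T$ is $\one_{[|T\cap[r]|]}\in\R^k$, so
\[
DF(z)v=\sum_{r=1}^{k+1}\alpha_r\sum_{|T|=k}D\phi(z_T)\,\one_{[|T\cap[r]|]}.
\]
If every $D\phi(z_T)$ is replaced by $A$, the inner sum has degree at most $k$ on $[n]$ by Lemma~\ref{lem:degree}(2). The whole expression then vanishes by Lemma~\ref{lem:degree}(1). Consequently,
\[
\|DF(z)v\|\le2^{k+1}\binom nk\delta .
\]
On the other hand, $v_1=\sum_r\alpha_r=1$, so the maximum of $z+\varepsilon v$ is $z_1+\varepsilon$ for small $\varepsilon$. Now \eqref{eq:control} implies $1\le C\,2^{k+1}\binom nk\delta$, which is false for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We may assume $d=1$. A bi-Lipschitz $F$ is Lipschitz on $[0,1]^n$, since $W(x,y)\le\|x-y\|$. Its symmetric summand is then Lipschitz by Lemma~\ref{lem:regular}. But $F$ also controls the maximum, contradicting Proposition~\ref{prop:one}.
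\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
We use induction on $b_1+\dots+b_R$. There is nothing to prove for $R=0$. Let $R\ge1$, and let the network have $L$ layers. The root starts in a constant state, so $L\ge1$. It suffices to construct a tree network with $L-1$ layers that controls the maximum and whose type has sum smaller by one.

\emph{Case $b_R=1$.} Merge each leaf with its parent into a new leaf, whose state is the pair of their states. After the first layer, this pair is a fixed locally Lipschitz function of the input of that leaf. All nodes of depth less than $R-1$ are still in constant states. Later updates of the pair depend only on the pair and on the state of its parent. Hence the last $L-1$ layers form a tree network of type $(b_1,\dots,b_{R-1})$ whose output contains the old output.

\emph{Case $b_R\ge2$.} The message that a leaf sends in the first layer is a locally Lipschitz function $f$ of its input alone, and $f$ is the same for all leaves. Choose $a\in(0,1)$ at which $f$ is differentiable, and apply Lemma~\ref{lem:tangent}. We obtain a tree network of the same type that satisfies \eqref{eq:control} for all real inputs, and in which a leaf with input $u$ first sends $f'(a)u$.

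In each group of sibling leaves, let the first $b_R-1$ inputs range over $[0,1]$. Call their sum $\sigma$, and give the last leaf the input $-\sigma$. Since $-\sigma\le0$, the overall maximum is the maximum of the free inputs. The first messages of each group now sum to zero. So after the first layer, every node other than a leaf is in a constant state that depends only on its depth. A leaf with input $u$ is in a state $\widetilde\psi(u)$, with $\widetilde\psi$ Lipschitz.

Take these states as the initial ones, and delete the last leaf of each group. Let every remaining leaf store its input and append it to its messages. Its parent $v$ then receives $\sigma$ as part of the aggregated message in every layer. This allows $v$ to simulate the deleted leaf $c$ inside its own update map. In the first remaining layer, it computes $h_c=\widetilde\psi(-\sigma)$. In later layers, it reads $h_c$ from its own state. In each layer, it adds the missing message $\mu(h_v,h_c)$ to the aggregate, performs its original update, and stores the next state of $c$, which depends only on the old values of $h_c$ and $h_v$.

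All these maps are locally Lipschitz. We have obtained a tree network of type $(b_1,\dots,b_{R-1},b_R-1)$ with $L-1$ layers whose output contains the old output. It therefore controls the maximum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sort}]
We maintain numbers $U_0,\dots,U_n$ that are CPWL functions of the pooled values. The first round pools $\sum_ix_i$. Set $U_0=0$ and $U_r=\sum_ix_i$ for $r\ge1$. In every further round, for all $0\le p<q\le n$, put
\[
\theta_{pq}=\max\Bigl\{0,\frac{U_q-U_p}{q-p}\Bigr\}
\qquad\text{and pool}\qquad
E_{pq}=\sum_{i=1}^n\max\{0,x_i-\theta_{pq}\}.
\]
Then replace $U_r$ by the minimum of $U_r$ and all the numbers $r\theta_{pq}+E_{pq}$.

For the analysis, assume $x_1\ge\dots\ge x_n\ge0$. By \eqref{eq:probe}, we always have $U_r\ge S_r$. Call $r$ \emph{exact} if $U_r=S_r$. Exact indices stay exact, and $0$ and $n$ are exact after the first round. If some index is not exact, there are consecutive exact indices $p<q$ with $q-p\ge2$. Then $\theta_{pq}$ is the mean of $x_{p+1},\dots,x_q$. So $x_r\ge\theta_{pq}\ge x_{r+1}$ for some $p<r<q$, and this $r$ becomes exact in the next round. After $n$ rounds all indices are exact, and $x_r=U_r-U_{r-1}$.
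\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
For both lower bounds, it suffices to consider a mixing network with $d=1$ that controls the maximum. Apply Lemma~\ref{lem:tangent} with $a=1/2$. The maps $A_s$ and $\rho$ are differentiated at points fixed by all permutations, so their derivatives are equivariant and invariant, respectively. In an equivariant block matrix, all diagonal blocks agree and all off-diagonal blocks agree. The new network thus has the form
\[
h_i^0=\psi_0(x_i),\qquad
h_i^s=\psi_s\Bigl(B_sh_i^{s-1}+B'_s\sum_jh_j^{s-1}\Bigr),\qquad
F=B\sum_jh_j^\ell,
\]
with Lipschitz maps $\psi_s$. Put $g_s=\sum_jh_j^{s-1}$ for $s\in[\ell+1]$. By induction, $h_i^{s-1}$ is a Lipschitz function of $(x_i,g_{<s})$ that does not depend on $i$. So $g$ is a $1$-ary pooling network with $\ell+1$ rounds, and it controls the maximum because $F=Bg_{\ell+1}$. Proposition~\ref{prop:tree} gives $\ell+1\ge n$.

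For the upper bounds, run the network of Proposition~\ref{prop:sort} in parallel on the projections from Lemma~\ref{lem:slicing}(2). This gives an injective $1$-ary CPWL pooling network with $n$ rounds and summands $\phi_1,\dots,\phi_n$. Let the state of element $i$ after $\psi_s$ be
\[
\bigl(x_i,\ g_1,\dots,g_s,\ \phi_{s+1}(x_i,g_1,\dots,g_s)\bigr).
\]
Uniform attention averages the last block over $i$, which gives $g_{s+1}/n$. A ReLU block then forms the next state. After $n-1$ layers, the sum of the states determines $g_1,\dots,g_n$ linearly. The encoder is bi-Lipschitz by Lemma~\ref{lem:slicing}(1), and for $d=1$ the maximum is a CPWL function of its output. Additional layers can be chosen to be the identity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Consider the tree of type $(\Delta,\Delta-1,\dots,\Delta-1)$ and height $R$, and give the input $0$ to all nodes other than leaves. On this graph, a message passing network is a tree network, because the message from the parent can be computed inside the update map. The root must output the maximum of the leaves. By Proposition~\ref{prop:tree}, $L\ge\Delta+(R-1)(\Delta-1)=R(\Delta-1)+1$.

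Conversely, let each node run the construction of Proposition~\ref{prop:sort} with $n=\Delta$ on the inputs of its neighbors. It keeps the numbers $U_r$ in its state, next to its own input. All thresholds are nonnegative, so a missing neighbor acts like an input equal to $0$. After $\Delta$ layers, each node replaces its input by the maximum of that input and $U_1$. Repeating this $R$ times proves $L\le R\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
For small $\delta$, an affine function $b+\sum_ra_rt_r$ has a constant sign in $\{-,0,+\}$ on $\Omega_\delta$. It is the sign of the first nonzero entry of $(b,a_n,\dots,a_1)$, or $0$ if there is none. For each CPWL map, there is a finite family of affine functions such that the map is affine on each set where all their signs are constant. By induction on $s$, it follows that every term $\phi_s(x_T,g_{<s})$ uses a single affine piece of $\phi_s$ on $\Omega_\delta$ for small $\delta$. In particular, all profiles exist.

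We treat the two degree claims together. For $s=1$, put $m=n$, and read every expression involving $g_{<s}$ as zero. For $s\ge2$, put $m=M-2k+1\ge1$. Write $g_{<s}(x(t))=\gamma+\sum_rt_rG(r)$.

\emph{Step 1: the piece used by $T$ depends only on $B=T\setminus[m]$.}
Let $\lambda(z,w)=b+\langle c,z\rangle+\langle e,w\rangle$ be one of the affine functions associated with $\phi_s$. Put $\bar c_j=c_1+\dots+c_j$, with $\bar c_0=0$, and $p(r)=\langle e,G(r)\rangle$. On $\Omega_\delta$,
\begin{equation}\label{eq:wall}
\lambda(x_T,g_{<s})=b+\langle e,\gamma\rangle+\sum_{r=1}^n t_r\bigl(\bar c_{|T\cap[r]|}+p(r)\bigr).
\end{equation}
We show that the sign of \eqref{eq:wall} depends only on $B$. This is clear if $|B|=k$, so let $q=k-|B|\ge1$.

For $r\ge m$ we have $|T\cap[r]|=q+|B\cap[r]|$. Hence the constant term and the coefficients of $t_n,\dots,t_m$ depend only on $B$. If one of them is nonzero, we are done.

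Suppose that they all vanish. We claim that $p=0$ on $[m]$. This is trivial for $s=1$. For $s\ge2$, the set $\{m+1,\dots,M\}\setminus B$ has at least $(2k-1)-(k-1)=k$ elements. Each of its elements $r$ satisfies $|T\cap[r]|=|T\cap[r-1]|$. Comparing the coefficients of $t_r$ and $t_{r-1}$ gives $p(r)=p(r-1)$. On $[M]$, the sequence $p$ agrees with a polynomial $P$ of degree at most $k$ with $P(0)=0$. The polynomial $P(r)-P(r-1)$ has degree at most $k-1$ and at least $k$ roots. So $P$ is constant, and therefore zero.

The coefficient of $t_r$ for $r\le m$ is thus $\bar c_{|T\cap[r]|}$. As $r$ decreases from $m$ to $1$, the number $|T\cap[r]|$ passes through $q,q-1,\dots,1$ in this order, and possibly reaches $0$. The sign of \eqref{eq:wall} is therefore that of the first nonzero entry of $(\bar c_q,\dots,\bar c_1)$, or $0$ if there is none. This again depends only on $B$.

\emph{Step 2: summing over $T$.}
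Let $(z,w)\mapsto\beta_B+A_Bz+A'_Bw$ be the piece used by the sets $T$ with $T\setminus[m]=B$. For $r\in[m]$, the coefficient of $t_r$ in $g_s(x(t))$ is
\[
\sum_B\Biggl(\ \sum_{S\subseteq[m],\,|S|=k-|B|}A_B\one_{[|S\cap[r]|]}\;+\;\binom{m}{k-|B|}A'_BG(r)\Biggr).
\]
The inner sum has degree at most $k$ on $[m]$ by Lemma~\ref{lem:degree}(2). So does the last term, by the assumption on $G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemma~\ref{lem:profile} and induction, the profile $G$ of $g$ has degree at most $k$ on $[n-(L-1)(2k-1)]$, and hence on $[k+1]$. Choose $\delta\le1/n$ so that $g(x(t))$ is affine on $\Omega_\delta$, and fix $t\in\Omega_\delta$. Since $\Omega_\delta$ is open, it contains
\[
t'=t+\varepsilon(\alpha_1,\dots,\alpha_{k+1},0,\dots,0)
\]
for some $\varepsilon>0$. Both $x(t)$ and $x(t')$ lie in $[0,1]^n$. By Lemma~\ref{lem:degree}(1), their codes differ by $\varepsilon\sum_r\alpha_rG(r)=0$. Their maxima are $\sum_rt_r$ and $\sum_rt'_r$, which differ by $\varepsilon$.
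\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $N_x(u)=|\{i\mid x_i>u\}|$. A \emph{threshold} is an affine function of the values pooled so far. To \emph{probe} a threshold $\theta$ means to pool, for every $j\in[k]$,
\[
\sum_{|S|=j}\max\Bigl\{0,\min_{i\in S}x_i-\theta\Bigr\}=\int_\theta^\infty\binom{N_x(u)}{j}\,du .
\]
One round can probe any finite number of thresholds. After probing $\theta$ and $\theta'$, the integral $\int_\theta^{\theta'}Q(N_x(u))\,du$ is an affine function of the pooled values for every fixed polynomial $Q$ of degree at most $k$.

\emph{Step 1: splitting.}
We construct finite sets $\Theta_s$ of thresholds, available after $s$ rounds, with the following property. For every input, each open subinterval of $(0,1)$ that contains no threshold of $\Theta_s$ contains at most $\max\{n-sk,k\}$ entries of $x$, counted with multiplicity. We start with $\Theta_0=\{0,1\}$.

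Round $s+1$ probes $\Theta_s$. For $k<m\le n$ and $j\in[k]$, define the polynomial
\[
Q_{m,j}(y)=\binom mk^{-1}\sum_{i=j}^k\binom yi\binom{m-y}{k-i}.
\]
It has degree at most $k$. For $y\in\{0,\dots,m\}$, it is the probability that a uniform $k$-subset of $m$ items contains at least $j$ out of $y$ marked ones. Let $\Theta_{s+1}$ consist of $\Theta_s$ and the thresholds
\[
\tau_j=\theta+\int_\theta^{\theta'}Q_{m,j}\bigl(N_x(u)-p\bigr)\,du
\]
for all choices of $\theta,\theta'\in\Theta_s$, $0\le p\le n$, $k<m\le n$ and $j\in[k]$.

Fix an input and an open interval $I\subseteq(0,1)$ that avoids $\Theta_{s+1}$. It lies between two consecutive values $\theta<\theta'$ of $\Theta_s$. Let $z_1\ge\dots\ge z_m$ be the entries in $(\theta,\theta')$, and let $p$ entries be at least $\theta'$. If $m\le k$, there is nothing to show. Otherwise $m\le n-sk$. For these values of $\theta,\theta',p,m$, the number $\tau_j$ is the expected $j$-th largest element of a uniform $k$-subset of $z_1,\dots,z_m$. Hence
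\[
\tau_1\ge\dots\ge\tau_k\qquad\text{and}\qquad z_{m-k+j}\le\tau_j\le z_j .
\]
With $\tau_0=\theta'$ and $\tau_{k+1}=\theta$, we have $I\subseteq(\tau_{j+1},\tau_j)$ for some $0\le j\le k$. So $I$ misses the first $j$ and the last $k-j$ of the $z_i$. It contains at most $m-k\le n-(s+1)k$ entries, as required.

\emph{Step 2: the last round.}
Let $L=\lceil n/k\rceil$. At most $k$ entries lie strictly between any two consecutive values of $\Theta_{L-1}$ in $[0,1]$. For all $\theta,\theta'\in\Theta_{L-1}$, round $L$ probes the endpoints of the $2k+1$ equal parts of the interval between them.

Suppose that $g(x)=g(y)$. Then all thresholds take the same values on $x$ and $y$. Let $\theta<\theta'$ be consecutive values of $\Theta_{L-1}$ in $[0,1]$. One of the $2k+1$ open parts, say $(\xi,\xi')$, contains no entry of $x$ or $y$. On it, $N_x$ and $N_y$ are constant and have the same integral, so they have a common value $\nu$.

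On $(\xi',\theta')$, both functions take values in $\{\nu-k,\dots,\nu\}$. On these $k+1$ integers, the indicator of any single value agrees with a polynomial of degree at most $k$. So $N_x$ and $N_y$ take each value on subsets of $(\xi',\theta')$ of equal length. As both are nonincreasing, they agree there almost everywhere. The same holds on $(\theta,\xi)$, with the values $\nu,\dots,\nu+k$. Thus $N_x=N_y$ almost everywhere on $[0,1]$, and $x$ and $y$ are equal as multisets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stacked}]
For the upper bound, run the network of Proposition~\ref{prop:upper} in parallel on the projections from Lemma~\ref{lem:slicing}(2), and apply Lemma~\ref{lem:slicing}(1).

For the lower bound, restrict to $d=1$. Lemma~\ref{lem:tangent} turns the network into a CPWL pooling network of the same arity, with $L$ rounds, that controls the maximum. By Proposition~\ref{prop:lower}, $n\le k+(L-1)(2k-1)$, which is the claimed inequality.
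\end{proof}

\end{document}
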